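# THE NUMBER OF BONDS IN A MAXMIN PORTFOLIO

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unconstrained maxmin portfolios reported by Balbás and Ibáñez (1995) contain at most two bonds, although their shocks form infinite-dimensional sets. We ask how many bonds a set of shocks can force an investor to hold. The investor has one planning period, cannot sell short, and chooses among bonds with finitely many fixed payments.

We give an exact formula for every convex set of shocks that is stable under parallel shifts and causes finite first-order losses to duration-matched portfolios. Two bonds suffice in every market if and only if that loss is a linear dispersion measure. For the shocks with a given concave modulus of continuity, the number is two plus the number of kinks of the modulus, and it is infinite unless the modulus has finitely many linear pieces. Nevertheless, for every concave modulus, $n$ bonds come within $O(n^{-4})$ of the maxmin value, uniformly over all markets on a fixed time interval. For Hölder shocks this exponent cannot be improved.

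**Key Words and Phrases**

Maxmin Portfolio, Worst Shock, Dispersion Measure, Modulus of Continuity, Sparse Portfolio.

## I. Introduction

Classical immunization needs very few bonds. Against parallel shifts it is enough to match duration (Fisher and Weil (1971)), two bonds can do this, and the resulting portfolio is maxmin (Bierwag and Khang (1979)). Under richer shocks some risk remains. Fong and Vasicek (1984) bound the slope of the shock and obtain the dispersion measure $M^2$. Balbás and Ibáñez (1998) bound its oscillation and obtain the measure $\tilde N$. We refer to these as FV and BI shocks. Balbás, Ibáñez and López (2002) associate a set of shocks with a general dispersion measure.

Balbás and Ibáñez (1995) characterize maxmin portfolios by saddle point conditions, and compute them for FV and BI shocks by a search over one real parameter. They prove that two pure discount bonds suffice. Their tables for coupon bonds also list only a first and a second bond, whatever the size of the shock. It is natural to ask whether this is a feature of the maxmin criterion or of those two sets of shocks, and how many bonds other shocks require.

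Later work has concentrated on computation. Balbás and Ibáñez (2002) use semi-infinite programming, Luxenberg, Schiele and Boyd (2022) treat general convex sets of yield curves, and de Vries and Toda (2023) solve the problem to first order for general liabilities. We know of no earlier determination of the number of bonds. The closest result is that of Bohnenblust, Karlin and Shapley (1950) on convex games, which bounds this number by $d+1$ when bond values are convex functions of $d$ shock parameters. It provides no lower bound, and it does not apply directly to infinite-dimensional sets.

We determine the number exactly. Two bonds turn out to be exceptional: an investor who accepts the FV bound and the BI bound together may need three, and one who assumes Hölder shocks may need arbitrarily many. For concave moduli of continuity we also bound the cost of holding only $n$ bonds by a multiple of $n^{-4}$, and show that this order is attained. For comparison, general sparsification methods give errors of order $n^{-1/2}$ in a finite game (Lipton and Young (1994)) and $n^{-1}$ for a smooth concave objective (Clarkson (2010)).

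Section II states the hypotheses and the general formula. Section III characterizes the two-bond case. Section IV solves the problem for concave moduli, and Section V measures the loss from holding few bonds. Section VI concludes. The proofs are collected in the Appendix.

## II. The Bond Number of a Set of Shocks

Fix a time interval $[0,T]$ and a planning period $m\in(0,T)$. A shock is an integrable function $k$ added to the instantaneous forward rates. We put
$$X_k(t)=\int_m^t k(s)\,ds .$$

A *cash flow* is a nonnegative measure on $[0,T]$ with finite support, which records the present value paid at each date. We write $\nu(f)=\int f\,d\nu$, and $\delta_t$ for the unit mass at $t$. A *bond* is a cash flow of mass one, and a *market* is a finite list of bonds $\mu_i$. A portfolio is a vector $w$ of nonnegative weights with sum one, and its cash flow is $\mu_w=\sum w_i\mu_i$.

As a fraction of the promised amount, the value of $w$ at time $m$ and its guarantee against a set of shocks $K$ are
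$$V(w,k)=\mu_w(e^{-X_k}),\qquad \overline V(w)=\inf_{k\in K}V(w,k). \tag{1}$$
A portfolio is *maxmin* if it maximizes $\overline V$, and $v^*$ denotes the maximum. Since $\overline V$ is concave and upper semicontinuous, the maxmin portfolios form a nonempty compact convex set.

Call a signed measure $\xi$ *balanced* if $\xi(t-m)=0$. For a nonzero cash flow this means that its duration is $m$. The worst first-order loss of a balanced cash flow is
$$\sigma(\nu)=\sup_{k\in K}\nu(X_k). \tag{2}$$
We assume throughout:

**K1:** $K$ is nonempty and convex.

**K2:** If $k\in K$, then $k+\theta\in K$ for every constant $\theta$.

**K3:** $\sigma(\nu)$ is finite for every balanced cash flow $\nu$.

**Definition 2.1.** The *bond number* $b(K)$ is the least $b$ such that every market has a maxmin portfolio with at most $b$ bonds. It is infinite if there is no such $b$.

The function $\sigma$ is convex and positively homogeneous. We count the directions in which it fails to be linear. Let $\nu$ be a balanced cash flow, not concentrated at $m$, with support $D$. Let $\Lambda(\nu)$ be the set of balanced signed measures $\xi$ on $D$ such that
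$$\sigma(\nu+\varepsilon\xi)+\sigma(\nu-\varepsilon\xi)=2\sigma(\nu)\quad\text{for all small }\varepsilon>0. \tag{3}$$
By convexity, $\Lambda(\nu)$ is a linear space.

**Definition 2.2.** The *rank* of $\nu$ is $r(\nu)=|D|-1-\dim\Lambda(\nu)$. The rank $r(K)$ is the supremum of $r(\nu)$ over all such $\nu$.

**Theorem 2.3.** Under K1–K3,
$$b(K)=2+r(K).$$
Moreover, for each $\nu$ as above there is a market of $2+r(\nu)$ bonds whose only maxmin portfolio holds all of them.

**Proof.** See the Appendix. □

Thus the first-order loss determines the number of bonds in the exact problem (1). The shocks need not be small.

## III. When are Two Bonds Enough?

**Theorem 3.1.** Under K1–K3, the following conditions are equivalent.

i) Every market has a maxmin portfolio with at most two bonds.

ii) There is a function $\varphi$ on $[0,T]$, with $\varphi(m)=0$, such that $\sigma(\nu)=\nu(\varphi)$ for every balanced cash flow $\nu$.

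iii) There is a function $\varphi$ on $[0,T]$, with $\varphi(m)=0$, such that for every market and every portfolio
$$\overline V(w)=\inf_{\theta\in\mathbb R}\ \mu_w\big(e^{-\theta(t-m)-\varphi(t)}\big).$$

**Proof.** See the Appendix. □

For FV shocks with parameter $\lambda$ we have $\varphi=\lambda(t-m)^2/2$, and for BI shocks $\varphi=\lambda|t-m|/2$. The analysis of Balbás and Ibáñez (1995) displays two-bond solutions, a linear dispersion measure and a one-parameter family of worst shocks. The theorem shows that each of these properties implies the other two.

## IV. Shocks with a Concave Modulus of Continuity

A *concave modulus* is a nonnegative, nondecreasing and concave function $\omega$ on $(0,T]$. Let $K_\omega$ be the set of shocks with
$$|k(u)-k(s)|\le\omega(u-s)\qquad\text{for } 0\le s<u\le T .$$
It satisfies K1–K3. Put $a=\omega(0+)$ and $\lambda=\omega'(T-)$, and let $\eta$ be the nonnegative measure $-\omega''$ on $(0,T)$. Then
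$$\omega(h)=a+\lambda h+\int\min(h,\rho)\,d\eta(\rho). \tag{4}$$
Let $j(\omega)$ be the number of points in the support of $\eta$ in $(0,T)$. It is the number of kinks if $\omega$ has finitely many linear pieces, and is infinite otherwise.

### A. The worst shocks

For a real interval $I=[s,u]$, define the ramp $c_I$ and its integral by
$$c_I(t)=\min\{\max\{t,s\},u\}-m,\qquad \Phi_I(t)=\int_m^t c_I(z)\,dz .$$

Let $\nu$ be a balanced finite nonnegative measure, not concentrated at $m$. In this subsection its support may be infinite. Its *hull* is the smallest closed interval containing its support, and $\ell$ denotes the length of the hull.

**Proposition 4.1.** For $0\le\rho\le\ell$, the hull has exactly one subinterval $I_\rho=I_\rho(\nu)$ of length $\rho$ such that
$$m\in I_\rho\quad\text{and}\quad\nu(c_{I_\rho})=0. \tag{5}$$
Both of its endpoints move outwards continuously and strictly as $\rho$ increases. Put $I_\rho=I_\ell$ for $\rho>\ell$. Then $\nu(\Phi_{I_\rho})$ is the maximum of $\nu(\Phi_I)$ over intervals of length $\rho$, and for $K=K_\omega$ the supremum in (2) is attained by
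$$k_\nu(t)=\frac a2\,\mathrm{sign}(t-m)+\lambda(t-m)+\int c_{I_\rho}(t)\,d\eta(\rho). \tag{6}$$

**Proof.** See the Appendix. □

This is a form of the Korneichuk–Stechkin lemma of approximation theory (see Korneichuk (1991)). We prove it because we need the decomposition into ramps. Condition (5) says that the duration remains $m$ when each payment outside $I_\rho$ is moved to the nearest endpoint. For $\nu$ of mass one, (6) gives
$$\sigma(\nu)=\frac a2\,\tilde N+\frac\lambda2\,M^2+\int\nu(\Phi_{I_\rho})\,d\eta(\rho),$$
where $\tilde N=\nu(|t-m|)$ and $M^2=\nu((t-m)^2)$.

The first two terms of (6) are the same for all portfolios. The position of each ramp depends on the portfolio, and this is why further bonds are useful.

### B. The number of bonds

**Theorem 4.2.** For every concave modulus and every $m\in(0,T)$,
$$b(K_\omega)=2+j(\omega).$$

**Proof.** See the Appendix. □

| Shocks | $\omega(h)$ | Bond number |
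|---|---|---|
| FV | $\lambda h$ | 2 |
| BI | $a$ | 2 |
| Sum of an FV and a BI shock | $a+\lambda h$ | 2 |
| FV and BI bounds together | $\min(\lambda_1h,\lambda_2)$, with $0<\lambda_2<\lambda_1T$ | 3 |
| Hölder | $\lambda_1h^\alpha$, with $\lambda_1>0$ and $0<\alpha<1$ | $\infty$ |

Fong and Vasicek bound the slope only from above. This makes no difference, because the upper bound on $\sigma$ in the proof of Proposition 4.1 uses only $k(u)-k(s)\le\omega(u-s)$ for $s<u$.

The bonds constructed for Theorem 2.3 have specially chosen cash flows. With a long planning period, ordinary coupon bonds produce the same count.

**Proposition 4.3.** Let $\omega$ be a nonzero concave modulus on $(0,\infty)$, and suppose that the support of $\omega''$ has at least $j$ points, where $j$ is finite. Fix an initial term structure with nonnegative forward rates. There is $h>0$ such that, for all sufficiently large $m$ and all $T\ge m+h$, one can find $j+2$ bonds, each with a constant annual coupon and principal repaid at maturity, such that every maxmin portfolio of these bonds holds all of them.

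**Proof.** See the Appendix. □

### C. An example with three bonds

Take $m=5$, $T=8$ and $\omega(h)=\lambda_1\min(h,2)$, and put $z=e^{-\lambda_1/2}$. The first bond is a pure discount bond maturing at 6. The second has the fraction $1/(1+z+z^2)$ of its present value at date 3. The third has the fraction $1/(1+z+\dots+z^4)$ at date 8. The last two pay the remainder at date 5.

The shock $\lambda_1c_{[4,6]}$ multiplies payments at 3, 6 and 8 by $z^3$, $z$ and $z^5$, so all three bonds are then worth $z$. By Lemmas A.1 and A.2 of the Appendix, a portfolio guarantees $z$ exactly when its shocked payments satisfy
$$2\nu_3=\nu_6+3\nu_8,\qquad \nu_3=\nu_6+\nu_8 .$$
The first equation matches duration after the shock, and the second is (5). Hence the maxmin portfolio is unique, with weights proportional to
$$z^{-1},\qquad 2(1+z+z^2)z^{-3},\qquad (1+z+\dots+z^4)z^{-5}.$$
As $\lambda_1\to0$, the weights tend to $1/12$, $6/12$ and $5/12$. None of the three bonds disappears for small shocks.

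## V. How Much is Lost by Holding Few Bonds?

When the bond number is infinite, any limit on the number of bonds has a cost in some market. We now estimate that cost.

**Theorem 5.1.** Let $K=K_\omega$, where $\omega$ is a concave modulus.

i) In every market and for every integer $N\ge1$, there is a portfolio $w$ with at most $10N$ bonds such that
$$\overline V(w)\ \ge\ v^*\exp\!\Big(-\frac{32\,T\,\omega(T)}{N^4}\Big).$$

ii) Suppose that $\eta$ dominates a positive multiple of Lebesgue measure on some interval, as it does for Hölder shocks. Then there is $\kappa>0$, depending only on $\omega$, $m$ and $T$, such that for every $n\ge1$ there is a market in which every portfolio with at most $n$ bonds satisfies
$$\overline V(w)\le(1-\kappa n^{-4})\,v^* .$$

**Proof.** See the Appendix. □

The bound in i) does not depend on how many bonds or payment dates the market has. We have not tried to optimize its constants. The bonds used in ii) have two payments each.

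The exponent has a simple explanation. With about $n$ bonds, all the conditions (5) can be met up to errors of order $n^{-2}$. Since they are first-order conditions for the positions of the ramps, the gain from moving the ramps is quadratic in these errors.

## VI. Conclusions

For one planning period and long positions, and under K1–K3, a maxmin investor may need two bonds plus one for each direction in which the first-order loss is nonlinear. Two-bond solutions are available in every market exactly when that loss is a linear dispersion measure.

Among concave moduli, only the FV shocks, the BI shocks and their sums have this property. Each kink adds one bond, and a curved modulus leaves no finite bound. The benefit from further bonds falls quickly, however. It is at most of order $n^{-4}$ for every concave modulus, and this order is attained for Hölder shocks.

## Appendix

Let $D$ be a finite set of dates with points on both sides of $m$. Let $Z_D$ be the closure of
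$$\{X\in\mathbb R^D:\ X\le X_k\text{ on }D\text{ for some }k\in K\}.$$
This set is convex. By K2, its support function equals $\sigma$ on balanced cash flows and $+\infty$ elsewhere. If $\mu_w$ is carried by $D$, then $\overline V(w)$ is the infimum of $\mu_w(e^{-X})$ over $Z_D$.

**Lemma A.1.**

a) Let $\mu$ be a cash flow on $D$. A point $X\in Z_D$ minimizes $\mu(e^{-X})$ over $Z_D$ if and only if $\nu=e^{-X}\mu$ is balanced and $\nu(X)=\sigma(\nu)$.

b) If $w$ is maxmin and $\mu_w$ has support $D$, there is $X\in Z_D$ such that $\mu_i(e^{-X})=v^*$ whenever $w_i>0$.

**Proof.** The function in a) is convex, with gradient $-\nu$. So $X$ minimizes it exactly when $X$ maximizes the linear function $\nu(\cdot)$ on $Z_D$. This proves a).

For b), note that $w$ is still maxmin if the bonds it does not hold are removed. The minimax theorem (Sion (1958)) gives
$$v^*=\inf_{X\in Z_D}\ \max_{i:\,w_i>0}\mu_i(e^{-X}).$$
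On a sublevel set of this maximum, every coordinate of $X$ is bounded below. The inequality $\nu(X)\le\sigma(\nu)$, for one balanced $\nu$ with support $D$, then bounds every coordinate above. So the infimum is attained at some $X$. The values $\mu_i(e^{-X})$ are at most $v^*$ and their $w$-average is at least $v^*$, so they all equal $v^*$. □

**Proof of Theorem 2.3.** *Upper bound.* We count dimensions at an extreme point, in the manner of Dubins (1962). Let $w$ be an extreme point of the set of maxmin portfolios, and suppose it holds $n$ bonds.

If $\mu_w$ has no payment before $m$, or none after $m$, large parallel shifts show that $\overline V(w')=\mu_{w'}(\{m\})$ for every portfolio $w'$ of these bonds. Each of them is then maxmin on its own, and $n=1$.

Otherwise take $X$ from Lemma A.1 b) and put $\nu=e^{-X}\mu_w$. By part a), $\nu$ is balanced and $\nu(X)=\sigma(\nu)$. The space $\Lambda(\nu)$ has codimension $r(\nu)+1$ in $\mathbb R^D$. If $n>r(\nu)+2$, there is therefore a nonzero vector $\zeta$, supported on the bonds held, with
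$$\sum\zeta_i=0,\qquad \xi=\sum\zeta_ie^{-X}\mu_i\in\Lambda(\nu).$$
We have $\sigma(\nu\pm\varepsilon\xi)\ge(\nu\pm\varepsilon\xi)(X)$, and (3) forces equality for both signs. Lemma A.1 a) now gives
$$\overline V(w\pm\varepsilon\zeta)=\mu_{w\pm\varepsilon\zeta}(e^{-X})=v^*$$
for small $\varepsilon$. This contradicts the choice of $w$. Hence $b(K)\le2+r(K)$.

*Lower bound.* We use the following theorem of Asplund (1963). In a finite-dimensional compact convex set, a point lying in a proper face of dimension at most $d$ is a limit of points lying in exposed faces of dimension at most $d$.

Let $\nu_0$ have rank $r$. Mass at $m$ affects neither $\sigma$ nor the rank, so we may assume that $\nu_0$ has mass one and that its support $D$ contains $m$. Let $P$ be the polytope of balanced probability measures on $D$. On $P$, the function $\sigma$ is bounded and lower semicontinuous. Hence
$$C=\{(\nu,z):\ \nu\in P,\ \sigma(\nu)\le z\le1+\sup\nolimits_P\sigma\}$$
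is compact and convex. Since $\nu_0\in\Lambda(\nu_0)$, the smallest face of $C$ containing $(\nu_0,\sigma(\nu_0))$ has dimension
$$d=\dim\Lambda(\nu_0)-1=|D|-2-r .$$

By Asplund's theorem, there is $\nu$ in the relative interior of $P$ such that $(\nu,\sigma(\nu))$ lies in an exposed face of dimension at most $d$. The exposing hyperplane is not vertical, because $\nu$ is interior. It is therefore the graph of a function $\nu'\mapsto\nu'(X)$ lying below $\sigma$ on $P$. Comparison with the support function shows that $X\in Z_D$.

The balanced cash flows $\nu'$ on $D$ with $\nu'(X)=\sigma(\nu')$ span a space $W$ of dimension at most $d+1$, hence of codimension at least $r+1$. Since $\sigma(\nu\pm\varepsilon\delta_m)=\sigma(\nu)$, we have $X(m)=0$. Thus $W$ contains both $\nu$ and $\delta_m$.

Add a large multiple of $t-m$ to $X$. This keeps $X$ in $Z_D$, leaves $W$ unchanged, and makes $\nu(e^X)\ne\nu(1)$. The map $\xi\mapsto(\xi(1),\xi(e^X))$ then sends $W$ onto $\mathbb R^2$. So its kernel and $W$ together span $\mathbb R^D$, and the kernel contains a space $S$ of dimension $r+1$ with $S\cap W=\{0\}$.

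Rescale $\nu$ so that $\nu(e^X)=1$. Choose small, affinely independent $\xi_1,\dots,\xi_{r+2}\in S$ with sum zero, and put
$$\mu_i=e^X(\nu+\xi_i).$$
These are bonds, and $\mu_i(e^{-X})=\nu(1)$ for all $i$. No portfolio guarantees more than $\nu(1)$. By Lemma A.1 a), equal weights guarantee this amount, and any $w$ that guarantees it satisfies $\nu+\sum w_i\xi_i\in W$. Then $\sum w_i\xi_i\in S\cap W=\{0\}$, so the weights are equal. □

**Proof of Theorem 3.1.** Assume i). Then $r(K)=0$. Fix a finite $D\supset\{0,m,T\}$. Within the cone of balanced cash flows with support $D$, the function $\sigma$ is locally affine on every line, and hence linear. Being convex and lower semicontinuous, it is continuous along segments, so it is also linear on the closed cone.

Thus $\sigma(\nu)=\nu(\varphi_D)$ there, where $\varphi_D$ is unique up to a multiple of $t-m$ and $\varphi_D(m)=\sigma(\delta_m)=0$. With the normalization $\varphi_D(T)=0$, these functions agree as $D$ grows. This proves ii).

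Assume ii). The set $Z_D$ and the polyhedron
$$\{X:\ X\le\varphi+\theta(t-m)\text{ on }D\text{ for some }\theta\}$$
have the same support function. They coincide, which proves iii).

Assume iii) and fix a market. Let $k_0$ be the derivative of the piecewise linear interpolant of $\varphi$ at $0$, $m$, $T$ and the payment dates. The set $\{k_0+\theta:\theta\in\mathbb R\}$ satisfies K1–K3, has rank zero, and gives the same guarantees as $K$ in this market. Theorem 2.3 yields i). □

**Proof of Proposition 4.1.** Put $B=\nu((t-m)_+)=\nu((m-t)_+)$. For $0\le y\le B$, define $s(y)\le m\le u(y)$ in the hull by
$$\int_{s(y)}^m\nu([0,z])\,dz=y=\int_m^{u(y)}\nu([z,T])\,dz .$$
The integrands are positive inside the hull, so $s$ and $u$ are continuous and strictly monotone. For any $s\le m\le u$, the number $\nu(c_{[s,u]})$ is the right-hand integral minus the left-hand one. Hence the intervals $[s(y),u(y)]$ are exactly the subintervals of the hull that satisfy (5).

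Fubini's theorem and a change of variables give, for $k\in K_\omega$,
$$\nu(X_k)=\int_0^B\big[k(u(y))-k(s(y))\big]\,dy\le\int_0^B\omega\big(u(y)-s(y)\big)\,dy. \tag{7}$$

If $I$ has length at most $\rho$, then $0\le c_I(u)-c_I(s)\le\min(u-s,\rho)$ for all $s<u$. Because the intervals are nested, equality holds on the right for $I=I_\rho$ and $(s,u)=(s(y),u(y))$. The identity in (7) therefore proves the assertion about $\nu(\Phi_I)$.

The integral in (6) converges because $|c_{I_\rho}|\le\rho$. By (4), the shock $k_\nu$ belongs to $K_\omega$ and gives equality in (7). □

From now on $K=K_\omega$, and $X_\nu$ stands for $X_{k_\nu}$. Translating a ramp gives
$$\frac{d}{dp}\Phi_{I+p}(t)=t-m-c_{I+p}(t)+c_{I+p}(m). \tag{8}$$
In particular, for balanced $\nu$,
$$\frac d{dp}\,\nu(\Phi_{I+p})=-\nu(c_{I+p})\qquad\text{whenever } m\in I+p. \tag{9}$$

**Lemma A.2.** Let $\nu$ and $\nu'$ be balanced cash flows with the same nondegenerate hull. Then $\sigma(\nu')=\nu'(X_\nu)$ if and only if $\nu'(c_{I_\rho(\nu)})=0$ for every $\rho$ in the support of $\eta$. The "only if" part also holds when the hull of $\nu'$ is contained in that of $\nu$.

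**Proof.** By Proposition 4.1,
$$\sigma(\nu')-\nu'(X_\nu)=\int\Delta_\rho\,d\eta(\rho),\qquad \Delta_\rho=\nu'(\Phi_{I_\rho(\nu')})-\nu'(\Phi_{I_\rho(\nu)})\ge0. \tag{10}$$
For $\rho\ge\ell$, both $\Delta_\rho$ and $\nu'(c_{I_\rho(\nu)})$ vanish.

Let $0<\rho<\ell$. If $\nu'(c_{I_\rho(\nu)})=0$, the two intervals coincide and $\Delta_\rho=0$. Conversely, if $\Delta_\rho=0$, then $I_\rho(\nu)$ maximizes $\nu'(\Phi_I)$ among its translates, and (9) gives $\nu'(c_{I_\rho(\nu)})=0$. This expression is continuous in $\rho$, so it vanishes $\eta$-almost everywhere exactly when it vanishes on the support of $\eta$.

For the last assertion, subadditivity gives $\sigma(\nu+\nu')=(\nu+\nu')(X_\nu)$. Apply the first part to $\nu+\nu'$. □

**Proof of Theorem 4.2.** Condition (3) is equivalent to $\sigma(\nu\pm\varepsilon\xi)=(\nu\pm\varepsilon\xi)(X_\nu)$. By Lemma A.2, $\Lambda(\nu)$ consists of the balanced $\xi$ with $\xi(c_{I_\rho})=0$ for all $\rho$ in the support of $\eta$. Thus $r(K_\omega)\le j(\omega)$.

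Now take finitely many points $\rho_1<\dots<\rho_j$ in that support. Put $t_0=0$ and $t_{j+1}=T$, and start with a nonzero balanced cash flow on these two dates. Let $u_i$ be the right endpoint of its interval $I_{\rho_i}$. Choose dates with
$$m<t_1<u_1<t_2<\dots<t_j<u_j<t_{j+1}.$$
Add small positive masses at $t_1,\dots,t_j$, and restore balance by adding mass at $t_0$. Call the result $\nu$. The solution of (5) is unique and hence continuous in these masses, so the displayed order still holds for the intervals of $\nu$.

Consider a combination $f=\gamma_0(t-m)+\sum_i\gamma_ic_{I_{\rho_i}}$. It is continuous and vanishes at $m$. On $[m,T]$ it is piecewise affine, with a change of slope $-\gamma_i$ at $u_i$. If it vanishes at $t_1,\dots,t_{j+1}$, it vanishes on each successive piece, so all the coefficients are zero.

These $j+1$ functions are therefore independent on the $j+2$ dates of $\nu$. The only measures on those dates that annihilate them are the multiples of $\nu$. Hence $r(\nu)=j$, and Theorem 2.3 completes the proof. □

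**Proof of Proposition 4.3.** Choose $h$ so that $(0,2h)$ contains $j$ points of the support of $\omega''$. Carry out the preceding construction on $[m-h,m+h]$, with $\nu$ of mass one. Up to translation it does not depend on $m$. Admissible shocks on this interval remain admissible on $[0,T]$ when they are extended by their endpoint values. Since $\omega\neq0$, (6) shows that $k_\nu(m-h)<0$.

Choose $v>0$ so small that $\pi_i=ve^{X_\nu(t_i)}<1$ for $i=0,\dots,j+1$, and put
$$G(w)=\inf_k\sum_iw_i\pi_ie^{-X_k(t_i)}.$$
Taking $k=k_\nu$ gives $G\le v$. By Lemmas A.1 and A.2 and the independence just proved, equality holds exactly for the weights $w_i^\circ=\nu(\{t_i\})$.

For each $i$, the maximum of $G$ subject to $w_i=0$ is therefore below $v$. The minimax theorem provides a shock $k^i$ with
$$\pi_le^{-X_{k^i}(t_l)}<v\qquad\text{for all } l\ne i. \tag{11}$$
By convexity, (11) survives if $k^i$ is replaced by $(1-\varepsilon)k_\nu+\varepsilon k^i$ with $0<\varepsilon\le1$. So we may assume $k^i(m-h)<0$. After extension, $e^{-X_{k^i}(t)}$ is bounded for $t\le m+h$, uniformly in $m$, and tends to zero as $m-t\to\infty$.

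Let bond $l$ mature at $t_l$ and pay equal coupons at the positive dates among $t_l,t_l-1,\dots$. Choose the coupon so that the principal accounts for the fraction $\pi_l$ of the price. Discount factors are nonincreasing, so any fixed number of final coupons carries a vanishing share of the price as $m\to\infty$. It follows that the contribution of all the coupons to $\mu_l(e^{-X_{k^i}})$ tends to zero.

By (11), for large $m$, every portfolio that omits a bond guarantees less than $v$. On the other hand, $\overline V(w^\circ)\ge G(w^\circ)=v$. □

**Proof of Theorem 5.1 i).** Let $w$ be maxmin. If it does not pay on both sides of $m$, a single bond is maxmin, as in the proof of Theorem 2.3. Otherwise take $X$ from Lemma A.1 b). For the bonds held, $\nu_i=e^{-X}\mu_i/v^*$ are probability measures. Their average $\nu=\sum w_i\nu_i$ is balanced, with $\nu(X)=\sigma(\nu)=\nu(X_\nu)$. Write $I_\rho=I_\rho(\nu)$.

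*Choice of the portfolio.* Let $\tau(\rho)$ be the mass of $\nu$ outside $I_\rho$. It is nonincreasing and right-continuous, with $\tau(\ell)=0$. Let $0=\rho_0<\dots<\rho_L=\ell$ be the distinct numbers among
$$\ell\,(i/N)^2\quad(0\le i\le N),\qquad \min\{\rho:\tau(\rho)\le(i/N)^2\}\quad(1\le i<N).$$
Then $L\le2N-1$. Put $J_i=I_{\rho_i}$. The endpoints of these intervals partition the hull into $2L+1$ points and $2L$ open intervals.

Consider the indicators of these $4L+1$ pieces, the ramps $c_{J_1},\dots,c_{J_L}$, and the function $X-X_\nu$. By Carathéodory's theorem for cones, there are weights $w_i'\ge0$, at most $5L+2\le10N$ of them nonzero, such that $\nu'=\sum w_i'\nu_i$ agrees with $\nu$ on all these functions.

It follows that $w'$ is a portfolio, that $\nu'$ is balanced with the same hull as $\nu$, that $I_{\rho_i}(\nu')=J_i$, and that $\nu'(X)=\nu'(X_\nu)$. Jensen's inequality and (10) give, for every $k\in K_\omega$,
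$$V(w',k)=v^*\nu'(e^{X-X_k})\ge v^*e^{\nu'(X)-\sigma(\nu')}=v^*\exp\Big(-\int\Delta_\rho\,d\eta\Big). \tag{12}$$

*Estimate of $\Delta_\rho$.* This quantity vanishes at each $\rho_i$ and for $\rho\ge\ell$. Let $\rho_{i-1}<\rho<\rho_i$, and put $\delta=\rho-\rho_{i-1}$. Let $\alpha$ be the mass outside $J_{i-1}$, and $\beta$ the mass outside the interior of $J_i$. These masses are the same for $\nu$ and $\nu'$, and we have $\alpha=\tau(\rho_{i-1})>0$ and $\beta=\tau(\rho_i-)$.

By the choice of the $\rho_i$, no multiple of $1/N$ lies strictly between $\sqrt\beta$ and $\sqrt\alpha$, and $\sqrt\rho-\sqrt{\rho_{i-1}}\le\sqrt T/N$. Therefore
$$\sqrt\alpha-\sqrt\beta\le\frac1N,\qquad \delta^2\le\frac{4\rho T}{N^2}. \tag{13}$$

Put $g(z)=\nu'(c_{I_\rho+z})$. Then
$$g(0)=(\nu'-\nu)(c_{I_\rho}-c_{J_{i-1}}).$$
The function in the last parentheses is constant on every piece of the partition except the two open intervals between $J_{i-1}$ and $J_i$. On each of these its oscillation is at most $\delta$, and their total mass is $\alpha-\beta$. Hence $|g(0)|\le(\alpha-\beta)\delta$.

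Write $I_\rho(\nu')=I_\rho+p$, so that $g(p)=0$. Both intervals contain $J_{i-1}$, which gives $|p|\le\delta$. Both lie in $J_i$, so $g$ is nondecreasing with slope at least $\beta$ between $0$ and $p$. This gives $\beta|p|\le|g(0)|$, and thus
$$\alpha|p|=\beta|p|+(\alpha-\beta)|p|\le2(\alpha-\beta)\delta .$$
Using (9) and then (13),
$$\Delta_\rho=-\int_0^pg(z)\,dz\le|g(0)|\,|p|\le\frac{2\delta^2(\alpha-\beta)^2}{\alpha}\le8\delta^2(\sqrt\alpha-\sqrt\beta)^2\le\frac{32\rho T}{N^4}.$$
By (4), $\int\rho\,d\eta\le\omega(T)$. Substitution in (12) proves i). □

**Proof of Theorem 5.1 ii).** Suppose that $d\eta\ge\kappa_0\,d\rho$ on $[\rho',\rho'']\subset(0,T)$, where $\kappa_0>0$ and $\rho'<\rho''$.

*Construction of the markets.* For $0<d<\min(m,T-m)$, let $\nu$ be Lebesgue measure on $[m+d,T]$ plus the atom $A\delta_0$ that makes it balanced. For $u\in[m+d,T]$, the interval satisfying (5) with right endpoint $u$ is
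$$I(u)=[s(u),u],\qquad s(u)=\frac{(T-u)^2}{2A}.$$
Its length has derivative at least one in $u$, and equals $T$ at $u=T$. Its length at $u=m+d$ tends to zero with $d$. Fix $d$ so that this length is below $\rho'$, and let $U$ be the interval of those $u$ for which the length lies in $[\rho',\rho'']$. The image under $u\mapsto u-s(u)$ of the measure $\kappa_0\,du$ on $U$ is dominated by $\eta$.

By (6), $X_\nu$ is positive on the compact support of $\nu$. Choose $v<1$ above the maximum of $e^{-X_\nu}$ there. For each $t$ in the support, define the bond
$$\mu_t=\pi_t\delta_t+(1-\pi_t)\delta_m,\qquad \pi_t=\frac{1-v}{1-e^{-X_\nu(t)}}\in[1-v,1).$$
Each is worth $v$ after the shock $k_\nu$.

Divide $[m+d,T]$ into $q$ equal parts and move the mass of each part to its midpoint. This turns $\nu$ into a balanced cash flow $\nu_q$. Let market $q$ consist of the bonds $\mu_t$ with $t$ in the support of $\nu_q$. For $k\in K_\omega$, the functions $X_k-k(m)(t-m)$ have Lipschitz constant at most $\omega(T)$. Hence $\nu_q(X_k)\to\nu(X_k)$ uniformly in $k$, and $\sigma(\nu_q)-\nu_q(X_\nu)\to0$.

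Take the weights $w_t=\gamma\,\nu_q(\{t\})e^{X_\nu(t)}/\pi_t$, where the normalizing constant satisfies $\gamma\le1/\nu(1)$. The inequality $e^x\ge1+x$ gives
$$V(w,k)\ge v+\gamma\,\nu_q(X_\nu-X_k)\ge v-\gamma\,[\sigma(\nu_q)-\nu_q(X_\nu)].$$
So the maxmin value of market $q$ is at most $v$, and tends to $v$ as $q\to\infty$.

*A shock against any $n$ bonds.* Take any $t_1,\dots,t_n\in[m+d,T]$. In $L^2(U,\kappa_0du)$, let $\psi$ be the component of the function $s$ orthogonal to the functions $(t_i-u)_+$. Put $E=\|\psi\|^2=\langle\psi,s\rangle$.

The dates $t_i$ divide $U$ into at most $n+1$ intervals, on each of which $s-\psi$ is affine. On an interval of length $h$, the squared $L^2(du)$ distance from $u^2$ to the affine functions is $h^5/180$. By the convexity of $h^5$,
$$E\ge\frac{\kappa_0|U|^5}{720A^2(n+1)^4}. \tag{14}$$

Put $\varepsilon=d/(2m)<1/2$ and $\theta=\varepsilon E/(2m)$, and define
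$$k=k_\nu+\theta+\int_U\big(c_{I(u)-\varepsilon\psi(u)}-c_{I(u)}\big)\,\kappa_0\,du .$$
This shock belongs to $K_\omega$, because it is obtained from (6) by translating some of the ramps and adding a constant.

The derivative in (8) is 1-Lipschitz in $p$, since both ramp terms are nondecreasing and 1-Lipschitz in $p$. So for $m\in I$ and every real $p$,
$$\Phi_{I+p}(t)\ge\Phi_I(t)+p\,\big(t-m-c_I(t)\big)-p^2/2 .$$
For $I=I(u)$, the coefficient of $p$ is $(t_i-u)_+$ at $t=t_i$, and $-s(u)$ at $t=0$. Taking $p=-\varepsilon\psi(u)$ and integrating over $U$, we obtain
$$X_k(t_i)-X_\nu(t_i)\ \ge\ \theta d-\frac{\varepsilon^2E}{2}\ =\ \frac{\varepsilon^2E}{2},$$
$$X_k(0)-X_\nu(0)\ \ge\ \varepsilon E-\theta m-\frac{\varepsilon^2E}{2}\ \ge\ \frac{\varepsilon^2E}{2}.$$

After the shock $k$, each bond $\mu_t$ with $t\in\{0,t_1,\dots,t_n\}$ is therefore worth at most
$$v-\pi_te^{-X_\nu(t)}\big(1-e^{-\varepsilon^2E/2}\big).$$
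By (14), this is at most $v-2\kappa n^{-4}$, for some $\kappa>0$ independent of $n$ and of the dates.

Choose $q$ so that market $q$ has $v^*\ge v-\kappa n^{-4}$. In that market, every portfolio with at most $n$ bonds guarantees at most $v^*-\kappa n^{-4}$. Since $v^*\le1$, this proves ii). □
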